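# Learning switching distributions by projection and least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Freund and Ron on *switching distributions*: a sequence that switches infrequently between two unknown distributions can be learned in polynomial time with small average $L_1$ error. All mixtures of two distributions lie on a line, so a single sign vector suffices to measure the distances between them. We find such a vector and fit two levels, by least squares, to the resulting $\pm1$ sequence. The analysis consists of one union bound and three chains of inequalities. A separate short argument gives their theorem for a general number of distributions, and their theorems for unspecified parameters follow. The only result we quote is Hoeffding's inequality.

## 1 Introduction

A Hidden Markov Model that rarely changes state emits long runs of symbols, each drawn from one of a few distributions. Freund and Ron [7] asked for an efficient algorithm that approximates, from a single such sequence, the distribution in force at each position. Their strongest result concerns two distributions and the $L_1$ error. They also treat more distributions, and unknown parameters, under weaker measures of error.

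Their proof, the only one we know of, passes through three approximations. It shows that two windows of the sequence approximate the two distributions. It turns these estimates into cost vectors and counts the mistakes of the cheapest segmentation. It then bounds the effect of those mistakes on new estimates. A final argument separates three cases, and uses a fallback hypothesis when one distribution is rare or the two are close.

Our algorithm has two steps.

1. Replace each letter of the alphabet by a sign, in a way that keeps the two distributions apart.
2. Find the two-level least squares fit to the sequence of signs, and output the empirical distributions of its two classes.

The least squares property bounds the error of the hypothesis along the sign vector. Since the problem is one-dimensional, this bounds the $L_1$ error itself. We therefore need no initial estimates, no cost vectors, no matching of labels and no count of mistakes. The three cases and the fallback disappear, as does the model selection stage used in [7] for unknown parameters.

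Several ingredients have earlier sources. From [7] we keep the comparison of distant windows, the signs of their difference, dynamic programming, and the union bound over segmentations. A sign vector encodes a Scheffé set [4], and Aliakbarpour, Kumar and Rubinfeld [1] use such a set to learn a mixture of two known distributions. Wang and Samworth [12] project on an estimated direction before locating change points. Corrections that depend on the length of an interval are familiar from multiscale testing [5], and the "basic inequality" of least squares is standard [11]. Further sources for the general case are given in Section 7.

Sections 2 to 4 state the problem, the algorithm and the results. Sections 5 and 6 contain the entire proof for two distributions. Sections 7 and 8 treat more distributions and unspecified parameters.

## 2 Description of the Problem

A *target* consists of distributions $p_1,\dots,p_N$ over $\{1,\dots,D\}$ and a *segmentation* $\eta:\{1,\dots,M\}\to\{1,\dots,N\}$ with at most $K$ runs. A *run* is a maximal interval on which the label is constant, and a *class* is the set of all positions with a given label. The learner sees $S=\sigma_1\dots\sigma_M$, where the $\sigma_i$ are independent and $\sigma_i$ has distribution $\mu_i=p_{\eta(i)}$.

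A *hypothesis* consists of a segmentation $\tilde\eta$ and distributions $\tilde p_j$. Writing $h_i=\tilde p_{\tilde\eta(i)}$, its errors are

$$err_1=\frac1M\sum_i\|h_i-\mu_i\|_1,\qquad err_2=\frac1M\sum_i\|h_i-\mu_i\|_2,\qquad err_3=\frac1M\sum_i\|h_i-\mu_i\|_2^2 .$$

Let $\gamma M>0$ be the size of the smallest target class. For $N=2$ let $\Delta_1=\|p_1-p_2\|_1$. We assume $M,N\ge2$. The learner always knows $D$ and the parameters $\epsilon,\delta\in(0,1)$.

Let $x_i\in\mathbb R^D$ be the unit vector in coordinate $\sigma_i$, so that $E[x_i]=\mu_i$. For a nonempty set $U$ of positions, its empirical distribution and the expectation of that distribution are

$$f_U=\frac1{|U|}\sum_{i\in U}x_i,\qquad \mu_U=\frac1{|U|}\sum_{i\in U}\mu_i .$$

Empty sets are omitted from all sums below. For an integer $k\ge1$ and an interval $I$ we put

$$\Lambda_k=2\ln\frac{2^{D+1}M^{2k}}{\delta},\qquad \rho_I=\sqrt{\Lambda_1/|I|}\,.$$

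## 3 The algorithm

> **Input:** The sequence $S$ and an upper bound $k$ on the number of runs.
>
> 1. **Project.** Find intervals $I,J$ that maximize $\|f_I-f_J\|_1-\rho_I-\rho_J$. Choose $s\in\{\pm1\}^D$ with $\langle s,f_I-f_J\rangle=\|f_I-f_J\|_1$.
> 2. **Fit.** A segmentation with labels $1,2$ defines a hypothesis by $h_i=f_U$, where $U$ is the class of $i$. Among segmentations with at most $k$ runs, choose one that minimizes $\sum_i\langle s,x_i-h_i\rangle^2$. Output its hypothesis.

Figure 1: The algorithm for two distributions.

Both steps take polynomial time. Step 1 examines $O(M^4)$ pairs. (Rounding the $\rho_I$ up to rationals at most twice as large changes only the constants below.)

The objective in step 2 equals $M-\sum_U a_U^2/|U|$, where $U$ ranges over the classes and $a_U=\sum_{i\in U}s(\sigma_i)$. It thus depends only on two integers, the size and the sum of class 1. Scanning from left to right, we record the attainable tuples (position, runs so far, last label, size of class 1, sum of class 1), each with a pointer to a predecessor. There are $O(kM^3)$ tuples, each with at most two successors, and we trace back from the best final one.

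## 4 Summary of Results

Throughout, $C$ is a sufficiently large absolute constant. The first theorem is Theorem 1 of [7], except that our algorithm does not need to be given $\gamma$.

**Theorem 1 (Main Theorem for two distributions)** *Suppose that $N=2$ and*

$$\frac M{\log M}\ \ge\ C\max\left(\frac{K\,(D+\log\frac1\delta)}{\max(\Delta_1^2,\epsilon^2)\,\gamma},\ \frac{K+D+\log\frac1\delta}{\epsilon^2\,\gamma}\right).\tag{1}$$

*Then, with probability at least $1-\delta$, the algorithm of Figure 1 with $k=K$ outputs a hypothesis with at most two distributions, at most $K$ runs, and $err_1\le\epsilon$.*

For general $N$, the bound on the error needs no assumption on the lengths of the runs or on the distances between the distributions.

**Theorem 2 (General $N$)** *There is a polynomial time algorithm, given neither $N$ nor $K$ nor $\gamma$, with the following property. If*

$$M\ \ge\ C\,\frac{K\log(DM)+\log\frac1\delta}{\epsilon^2\,\gamma},\tag{2}$$

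*then with probability at least $1-\delta$ it outputs a hypothesis with at most $N$ distributions and $err_2\le\epsilon$.*

Theorems 2 and 4 of [7] assume, among other things, that $M/\log M=\Omega\big((K\log N+D+\log\frac1\delta)/(\epsilon^2\gamma)\big)$. This forces $D\le M$ and so implies (2). Our last statement covers Theorems 3 and 4 of [7].

**Theorem 3 (Unspecified parameters)** *Under the assumptions of Theorem 1, a polynomial time algorithm that is given neither $K$ nor $\gamma$ achieves $err_1\le\epsilon$ with at most two distributions, with probability at least $1-\delta$. This statement and Theorem 2 also hold for $err_3$.*

## 5 Useful Inequalities

**Lemma 4 (Hoeffding [9])** *Let $Y$ be a sum of $n$ independent random variables of mean zero, each confined to an interval of length $2b$. Then for $t,a>0$,*

$$E[e^{tY}]\le e^{nt^2b^2/2}\qquad\text{and}\qquad Pr[Y>a]\le e^{-a^2/(2nb^2)} .$$

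**Lemma 5 (Uniform deviation)** *Fix $k\ge1$. With probability at least $1-\delta/2$, every nonempty union $U$ of at most $k$ intervals satisfies*

$$\|f_U-\mu_U\|_1\le\sqrt{\Lambda_k/|U|}\,.\tag{3}$$

**Proof:** The left side is the maximum of $\langle s,f_U-\mu_U\rangle$ over $s\in\{\pm1\}^D$. For fixed $s$ and $U$, Lemma 4 with $b=1$ shows that this inner product exceeds the right side with probability at most $e^{-\Lambda_k/2}$. There are at most $2^DM^{2k}$ pairs $(s,U)$. ■

## 6 The Case of Two Distributions

We analyze Figure 1 for any $k\ge K$, assuming only

$$\frac{\gamma M}{K}\ge\frac{256\,\Lambda_1}{\max(\Delta_1^2,\epsilon^2)}\qquad\text{and}\qquad M\ge\frac{676\,\Lambda_k}{\epsilon^2}.\tag{4}$$

Since $\Lambda_k=O(k\log M+D+\log\frac1\delta)$, both conditions follow from (1) when $k=K$.

With probability at least $1-\delta$, the conclusion of Lemma 5 holds both for $1$ and for $k$. We fix a sequence $S$ for which it does, and the rest of the argument is deterministic. In particular, it does not matter that $s$ depends on $S$.

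First, we show that $s$ measures lengths along the line through $p_1$ and $p_2$. Let $v=p_1-p_2$. Every $\mu_U$ is a mixture of $p_1$ and $p_2$, so

$$\mu_U-\mu_V=tv\quad\text{for some } t\in[-1,1],\tag{5}$$

for any two nonempty sets $U,V$.

**Lemma 6 (Projection error)** *For all nonempty $U,V$,*

$$\|\mu_U-\mu_V\|_1\le2\,|\langle s,\mu_U-\mu_V\rangle|+\epsilon/2 .$$

**Proof:** Let $R$ and $R'$ be longest target runs with labels 1 and 2. Each has length at least $\gamma M/K$, so (4) gives $\rho_R,\rho_{R'}\le(\Delta_1+\epsilon)/16$. Using (5), then (3), then the maximality of $I,J$, and then (3) again,

$$\begin{aligned}
|\langle s,v\rangle|\ \ge\ \langle s,\mu_I-\mu_J\rangle\ &\ge\ \|f_I-f_J\|_1-\rho_I-\rho_J\\
&\ge\ \|f_R-f_{R'}\|_1-\rho_R-\rho_{R'}\\
&\ge\ \Delta_1-2\rho_R-2\rho_{R'}\ \ge\ \Delta_1/2-\epsilon/4 .
\end{aligned}$$

Thus $\|v\|_1\le2|\langle s,v\rangle|+\epsilon/2$. Multiply by $|t|\le1$. ■

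Second, we show that the output is accurate in the direction $s$.

**Lemma 7 (Fitting error)** *Let $u_i=\langle s,h_i-\mu_i\rangle$, where $h$ is the output. Then $\|u\|_2\le4\sqrt{\Lambda_k}$.*

**Proof:** Let $z_i=\langle s,x_i-\mu_i\rangle$. The target segmentation is a candidate in step 2. Its objective is at most $\|z\|_2^2$, because on each class the empirical mean is the best constant fit. Hence $\|z-u\|_2^2\le\|z\|_2^2$, that is, $\|u\|_2^2\le2\langle u,z\rangle$.

Divide the positions into at most four cells according to the pair $(\eta(i),\tilde\eta(i))$. On a cell $P$, the vector $u$ has a constant value $u_P$. The sequence of pairs has fewer than $2k$ runs, and adjacent runs lie in different cells, so each cell is a union of at most $k$ intervals. By (3) and Cauchy–Schwarz,

$$\|u\|_2^2\ \le\ 2\sum_P u_P\,|P|\,\langle s,f_P-\mu_P\rangle\ \le\ 2\sqrt{\Lambda_k}\sum_P|u_P|\sqrt{|P|}\ \le\ 4\sqrt{\Lambda_k}\,\|u\|_2 .\qquad ■$$

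**Proof of Theorem 1:** Let $i$ lie in the output class $U$, so that $h_i=f_U$. Lemma 6 with $V=\{i\}$ gives

$$\begin{aligned}
\|h_i-\mu_i\|_1\ &\le\ \|f_U-\mu_U\|_1+2\,|\langle s,\mu_U-\mu_i\rangle|+\epsilon/2\\
&\le\ 3\,\|f_U-\mu_U\|_1+2\,|u_i|+\epsilon/2 .
\end{aligned}$$

We now average over $i$. By (3), the at most two classes satisfy $\sum_U|U|\,\|f_U-\mu_U\|_1\le\sqrt{2M\Lambda_k}$. By Lemma 7, $\sum_i|u_i|\le4\sqrt{M\Lambda_k}$. Therefore, by (4),

$$err_1\ \le\ (3\sqrt2+8)\sqrt{\Lambda_k/M}+\epsilon/2\ \le\ \epsilon .\qquad ■$$

## 7 A General Number of Distributions

For the $L_2$ error no projection is needed. We first fit a step function, ignoring the fact that distributions recur, and then merge its values. This order of operations appears in Gionis and Mannila [8] and in Mazhar et al. [10]. Lemma 8 is of a known type, and we include a direct proof; sharper oracle inequalities are given by Durot, Lebarbier and Tocquet [6] and by Arlot, Celisse and Harchaoui [2]. The merging rule is a variant of the greedy method of Charikar et al. [3] for clustering with outliers. All norms and distances in this section are Euclidean unless marked otherwise.

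> **Input:** The sequence $S$. Set $\lambda=8\ln(3DM)$ and $r=\epsilon/9$.
>
> 1. **Fit.** A partition of the positions into $m$ intervals defines $\nu_i=f_I$, where $I$ is the interval containing $i$. Choose a partition that minimizes $\sum_i\|x_i-\nu_i\|^2+\lambda m$.
> 2. **Merge.** Call $i'$ a *neighbor* of $i$ if $\|\nu_i-\nu_{i'}\|\le2r$. Start with $B=\emptyset$ and scan the positions, those with more neighbors first. Add $\nu_i$ to $B$ if it is farther than $6r$ from every member of $B$. Stop as soon as $\frac1M\sum_i\mathrm{dist}(\nu_i,B)\le8r$.
> 3. **Output** the distributions in $B$, with $h_i$ a member of $B$ nearest to $\nu_i$.

Figure 2: The algorithm for general $N$.

The objective in step 1 is a sum over intervals, so minimizing it is a shortest path problem on the $M+1$ possible endpoints. The algorithm thus runs in polynomial time. Let $e_i=\|\nu_i-\mu_i\|$.

**Lemma 8 (Fitting error for general $N$)** *With probability at least $1-\delta$,*

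$$\sum_i e_i^2\le4\lambda K+16\ln\tfrac1\delta .$$

**Proof:** Let $g$ be a standard Gaussian vector in $\mathbb R^D$, independent of $S$. We use the standard identity $e^{\|w\|^2/2}=E_g\,e^{\langle g,w\rangle}$. For an interval $I$ of length $n$, Lemma 4 with $b=\|g\|_\infty$ gives

$$E_S\,e^{n\|f_I-\mu_I\|^2/4}=E_gE_S\exp\Big(\sum_{i\in I}\frac{\langle g,x_i-\mu_i\rangle}{\sqrt{2n}}\Big)\le E_g\,e^{\|g\|_\infty^2/4}\le\sum_{\sigma=1}^D E_g\,e^{g_\sigma^2/4}=\sqrt2\,D .$$

For a partition $\mathcal P$ into intervals, let $W(\mathcal P)=\sum_{I\in\mathcal P}|I|\,\|f_I-\mu_I\|^2$. Disjoint intervals are independent, and at most $M^j$ partitions have $j$ intervals. Hence

$$E\sum_{\mathcal P}\frac{e^{W(\mathcal P)/4}}{(3DM)^{|\mathcal P|}}\le\sum_{j\ge1}\Big(\frac{\sqrt2}3\Big)^j<1 .$$

By Markov's inequality, with probability at least $1-\delta$ every $\mathcal P$ satisfies $2W(\mathcal P)\le\lambda|\mathcal P|+8\ln\frac1\delta$.

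Take $\mathcal P$ to be the common refinement of the chosen partition and the partition into target runs. It has at most $m+K$ intervals, and $\nu_i-\mu_i$ is constant on each. The partition into target runs has objective at most $\sum_i\|x_i-\mu_i\|^2+\lambda K$, and the chosen one does no worse. Expanding the squares, and using $2\langle a,c\rangle\le2\|a\|^2+\frac12\|c\|^2$ on each interval of $\mathcal P$, we get

$$\begin{aligned}
\sum_ie_i^2&\le\lambda(K-m)+2\sum_i\langle x_i-\mu_i,\nu_i-\mu_i\rangle\\
&\le\lambda(K-m)+2W(\mathcal P)+\tfrac12\sum_ie_i^2\ \le\ 2\lambda K+8\ln\tfrac1\delta+\tfrac12\sum_ie_i^2 .\qquad ■
\end{aligned}$$

**Lemma 9 (Merging error)** *If $\sum_ie_i^2<\gamma Mr^2/2$, then $|B|\le N$ and $err_2\le\epsilon$.*

**Proof:** The average of the $e_i$ is at most $r$. Call $i$ *good* if $e_i\le r$, so that fewer than $\gamma M/2$ positions are not good. Call $i$ *heavy* if it has more than $\gamma M/2$ neighbors, counting itself.

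Each target class has more than $\gamma M/2$ good positions, and they are all neighbors of one another. So good positions are heavy. Every heavy position $i$ has a good neighbor, so $\nu_i$ is within $3r$ of some $p_j$.

The scan visits the heavy positions first. If it processes all of them, then every good $i$ has $\nu_i$ within $6r$ of $B$, and hence every $p_j$ is within $7r$ of $B$. Then $\mathrm{dist}(\nu_i,B)\le e_i+7r$ for all $i$, and the scan stops. Thus only heavy positions contribute to $B$, and each member of $B$ is within $3r$ of some $p_j$. Two members cannot share a $p_j$, since they are more than $6r$ apart. This shows $|B|\le N$, and the stopping rule gives $err_2\le8r+r=\epsilon$. ■

**Proof of Theorem 2:** Under (2), the bound of Lemma 8 is smaller than $\gamma Mr^2/2$, so Lemma 9 applies. ■

## 8 Treating Unspecified Parameters

**Proof of Theorem 3:** Run Figure 1 with the largest $k$ for which $\Lambda_k\le\epsilon^2M/676$. By (1), we have $k\ge K$ and (4) holds, so Section 6 applies unchanged. Figure 2 already uses no parameter of the target. Finally, a difference $w$ of two distributions satisfies $\|w\|_2^2\le\|w\|_1$ and $\|w\|_2^2\le2\|w\|_2$. So $err_3\le err_1$ and $err_3\le2\,err_2$, and it suffices to run Figure 2 with $\epsilon/2$. ■

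**Remark (recovering $N$).** The output of Figure 2 may list fewer than $N$ distributions. Unused distributions do not affect the error, but a list of exactly $N$ can also be produced under the run length assumption of [7]. That assumption implies $26\rho<\min_{j\ne j'}\|p_j-p_{j'}\|_1$, where $\rho=\sqrt{\Lambda_1/L}$ and $L$ is the length of the shortest run.

Assume (3) for $k=1$, and measure distances in $L_1$. Call an interval $I$ *steady* if $\|f_J-f_I\|_1\le2\rho_J$ for all subintervals $J$. Every run is steady. A steady interval cannot contain two adjacent runs, since their distributions would be within $6\rho$. It therefore meets at most three runs, and at least a third of it lies in one run. So $f_I$ is within $3\sqrt3\,\rho_I\le6\rho_I$ of some $p_j$.

Scan the steady intervals from longest to shortest, and keep $f_I$ if it is farther than $12\rho_I$ from all vectors kept so far. Distinct kept vectors correspond to distinct $p_j$, so at most $N$ are kept. Since the runs are scanned, each $p_j$ is within $13\rho$ of a kept vector, so at least $N$ are kept. This determines $N$ with probability at least $1-\delta/2$. We apply Theorem 2 with $\delta/2$ and pad the list.

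## 9 Open Problems

Our algorithm for two distributions is polynomial but slower than that of [7]. It would be useful to have a nearly linear time algorithm with an equally short analysis.

Lemma 6 relies on the mixtures lying on a line. We do not know a comparably simple argument for the $L_1$ error when $N>2$ and short runs are allowed.
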